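# Transformer-based CoVaR: A Square-Root Barrier from Irrelevant News

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Value-at-Risk (CoVaR) is evaluated at a distress scenario, but the Transformer estimator of Chen, Boot, Kong and Wang (2026) is trained on all $T$ days of a sample. We determine what this costs for exact quantile-loss minimizers. Depth, input length and the attention bound are fixed, and the other weights have $(2,1)$-norm at most $B$. Let the scenario have density at most $1/\pi$ relative to the training inputs, where $\pi\to0$ and $\pi T\to\infty$. With $p\ge2$ peers, quantile level below $1/p$ and embedding dimension at least $T^2$, the worst-case error has exact order $\min\{1,(\pi^2T)^{-1/4}\}$. The lower bound uses news that is pure noise. It holds for every data-dependent $B$ up to and including the smallest one that interpolates. The minimax rate is $(\pi T)^{-1/4}$, attained by weighting with the known scenario density. Thus tuning the norm bound cannot replace weighting, in contrast to kernel ridge regression. In an example with $o(\sqrt T)$ distress days, the estimated $\Delta$CoVaR tends to zero although the true spillover is constant and the same network without text recovers it.

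## 1 Introduction

Systemic risk measures are meant for the few days on which many institutions are in trouble together. The data used to estimate them consist mostly of other days. Text can make this imbalance more serious, because a news embedding lets a flexible model recognize each ordinary day and fit its noise.

Chen, Boot, Kong and Wang (2026), henceforth CBKW, feed peer returns and news embeddings into a norm-bounded Transformer. They minimize the quantile loss and evaluate the fit at the peers' Value-at-Risk (VaR). Their error bound contains a term of order $T^{-1/4}$ and depends only logarithmically on the embedding dimension. Their simulation suggests that unrelated news does little harm. The bound, however, treats as a constant the factor $1/\pi$ that links the distress scenario to the training distribution (their Assumption D.1). One may think of $\pi T$ as the number of distress days.

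In this paper, we ask how far the guarantee can be improved when distress is rare. One might hope that a growing number of distress days is enough, at least if the norm bound is well chosen. We show that, with high-dimensional embeddings, the estimator needs many more than $\sqrt T$ of them.

The intuition is as follows. A minimizer spends its norm on fitting noise through the news, and it does this most efficiently when it acts linearly. To bend the fit around the distress scenario, some ReLU units must be inactive on many ordinary days. These units take weight away from the noise fit. A larger norm bound does not help, because it also enlarges the noise fit that would be sacrificed.

We make three contributions, under the conditions of Sections 3 and 4. First, we show that irrelevant news erases a rare spillover along the whole regularization path, provided ordinary returns surround the scenario. Second, we find the exact worst-case rate of the tuned estimator, which can be polynomially slower than the minimax rate. Third, we give a monotone contagion model in which adding text turns a consistent estimate of $\Delta$CoVaR into one that tends to zero.

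**Outline.** Section 2 discusses earlier work, and Section 3 sets up the estimator. Section 4 states the main results, Section 5 gives the example, and Section 6 concludes. Appendices A and B prove the main results, and Appendices C and D prove the supporting lemmas.

## 2 Literature Review

CoVaR is due to Adrian and Brunnermeier (2016). The theory of CBKW builds on the norm-based Transformer bounds of Edelman et al. (2022) and Trauger and Tewari (2024). These control error under the training distribution. Evaluation at a distress scenario is a covariate shift, for which the classical remedy is importance weighting (Shimodaira, 2000; Cortes et al., 2010).

The closest work is Ma, Pathak and Wainwright (2023), on kernel least squares with bounded likelihood ratios. They show that minimization over the unit ball can be suboptimal, and even inconsistent. They also show that tuned, unweighted ridge regression is minimax up to logarithms for regular kernels. Their failure is therefore repaired by tuning, and ours is not. For deep quantile regression over smoothness classes with bounded ratios, Feng et al. (2024) and Kengne and Mossa Ockegna (2026) find unweighted fitting nearly optimal. Xu et al. (2026) obtain nearly optimal rates for weighted networks. We know of no earlier sharp lower bound under covariate shift that covers the whole regularization path of a deep network.

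Several of our ingredients have precedents in linear models. Irrelevant features act as a ridge penalty (Kobak et al., 2020; Zhou et al., 2020) and can be used to memorize minority groups (Sagawa et al., 2020). Overfitting replaces a loss by its Moreau envelope (Zhou et al., 2022) and biases fitted quantiles (Bai et al., 2021). For networks, linear or low-rank solutions appear in Wang et al. (2022), Frei et al. (2023) and Parkinson et al. (2023). Our main new tool is Lemma A.3, which bounds a deep network's nonlinearity in some inputs by its inefficiency in transmitting others. The upper bounds use standard layer peeling (Neyshabur et al., 2015), and the minimax lower bound uses Assouad's method.

## 3 Methodology

### 3.1 Systemic Risk Modeling

Let $Y$ be the target bank's return, $R\in\mathbb R^p$ the peers' returns, and $E=(e_1,\dots,e_n)\in\mathbb R^{d_e\times n}$ the day's article embeddings. We assume $\|e_i\|\le1$ and, for convenience, $\|R\|\le2p+1$. Fix $\tau\in(0,1/2)$, and let $f^*(R,E)$ be the conditional $\tau$-quantile of $Y$.

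We observe $T$ independent days. On a further independent day with news $E'$, the targets are
$$\mathrm{CoVaR}=f^*(\mathrm{VaR}^\tau,E'),\qquad \Delta\mathrm{CoVaR}=\mathrm{CoVaR}-f^*(\mathrm{VaR}^{0.5},E').$$
Here $\mathrm{VaR}^\tau$ is the vector of the peers' $\tau$-quantiles, possibly conditional on a macroeconomic state. Every estimator is given the exact VaR, so none of the errors below comes from the first estimation step.

### 3.2 Transformer Architecture

As in CBKW, the input columns are $z_i=(r,e_i)$, and there are no residual connections or normalizations. Each of $L\ge1$ blocks applies attention and then a feed-forward map:
$$z_j\mapsto\sum_{h=1}^HV_h\sum_{i=1}^n\frac{\exp(z_i^\top A_hz_j)}{\sum_{i'}\exp(z_{i'}^\top A_hz_j)}\,z_i,\qquad z\mapsto W^{(2)}\sigma(W^{(1)}z+b^{(1)})+b^{(2)}.$$
Here $\sigma$ is the ReLU and the hidden width is $d_h$. The output columns are combined with weights $w\in\mathbb R^n$. The result passes through a ReLU multilayer perceptron (MLP) with $D\ge2$ weight matrices and width $d_m$.

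Let $\|\cdot\|_{2,1}$ be the sum of the Euclidean row norms, and put $K=3L+D+1$. The class $\mathcal F(B)$ is defined by three constraints:

- $\|A_h\|_{2,1}\le B_A$, where $B_A$ is an arbitrary fixed constant.
- $\sum_h\|V_h\|_{2,1}$ in each block, $\|w\|_1$, and the $(2,1)$-norm of each feed-forward and MLP matrix are at most $B$.
- Each bias has $\ell_1$ norm at most $(1+B)^K$.

CBKW use such norms in the blocks, but take a sparse MLP with bounded entries. Remark D.1 extends Theorem 1 to dense MLPs with bounded entries.

### 3.3 Transformer-based Estimator

Let $\rho_\tau(y)=y(\tau-\mathbf 1\{y<0\})$ and
$$\mathcal L(f)=\sum_{t=1}^T\rho_\tau\big(Y_t-f(R_t,E_t)\big).$$
Let $B_{\rm int}$ be the least $B$ at which zero loss is attainable, or $\infty$ if there is none. Beyond $B_{\rm int}$ all minimizers interpolate, and we break ties by taking the least radius.

A *path estimator* is any minimizer $\hat f$ of $\mathcal L$ over $\mathcal F(\hat B)$ with $0<\hat B\le B_{\rm int}$. The radius and the minimizer may be chosen by any rule that does not see $E'$. The rule may use validation data or even the true distribution. The risk measures are estimated by substituting $\hat f$ for $f^*$.

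## 4 Theoretical Results

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\iota_j$ for the standard basis vectors, and $\bar e=n^{-1}\sum_ie_i$. Distributions, widths and $d_e$ may change with $T$. Constants $c,C>0$ depend only on $p,n,\tau,L,D,H,B_A$ and the constant $c_*$ below.

Let $\mathcal G$ be the class of return-only functions $r\mapsto f(r,0)+a$, over all $B$, all $f\in\mathcal F(B)$ and all $a\in\mathbb R$. Let $k$ be its pseudo-dimension on the support of $R$. For any widths, $k$ is at most the size of that support. For any support, $k\le C\bar d^{\,2}\log\bar d$ with $\bar d=\max\{d_h,d_m,2\}$, by merging consecutive linear maps and applying Bartlett et al. (2019).

**Assumption 1 (Irrelevant News).** $Y=f^*(R)+U$, where $|f^*|\le1$ and $U$ is uniform on $[-\tau,1-\tau]$. Each article is uniform on the unit sphere of $\mathbb R^{d_e}$, with $d_e\ge T^2$. The variables $R,U,e_1,\dots,e_n$ are independent.

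A dimension of $T^2$ costs only a logarithm in the bound of CBKW. The noise satisfies their condition on the conditional distribution function.

**Assumption 2 (Surrounded Scenarios).** There are subsets $\mathcal A_0,\dots,\mathcal A_p$ of the support of $R$, each of probability at least $c_*>0$, on which $f^*=0$.

Let $\omega$ be the diameter of the union of these sets. Let $\mathcal S$ be the set of points lying in $\operatorname{conv}\{r_0,\dots,r_p\}$ for every choice of $r_j\in\mathcal A_j$. Moderate joint distress can belong to $\mathcal S$ when individual peers sometimes suffer larger losses without causing contagion.

**Theorem 1 (Collapse along the Regularization Path).** *Let Assumptions 1 and 2 hold, and suppose that*
$$\mathcal E:=T\,\mathbb Ef^*(R)^2+k\log T=o(T).$$
*For every path estimator there is a random $q\in[0,\frac12-\tau]$ such that, with probability tending to one,*
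$$\sup_{r\in\mathcal S}|\hat f(r,E')-q|\le C\Big(\frac{\omega\mathcal E}{\sqrt T}+\sqrt{\frac{\mathcal E}T}+T^{-1/4}\Big).$$
*If $\hat B=B_{\rm int}$, the term $\omega\mathcal E/\sqrt T$ can be replaced by $\omega\mathcal E^{3/2}/T$.*

*Proof.* See Appendix A.

Suppose $k\log T=o(\sqrt T)$. A spillover confined to a fraction $o(T^{-1/2})$ of days then leaves the fit asymptotically constant on $\mathcal S$. This covers continuous returns with fixed widths, and returns on a fixed number of points with arbitrary widths. To show that the threshold is exact, we consider a model with general news.

**Assumption 3 (Correct Specification and Overlap).** The quantile function $f^*$ lies in $\mathcal F(1)$. The conditional density of $Y-f^*(R,E)$ is at most $1$, and at least $\underline p$ on $[-\tau,\tau]$. The law of $(\mathrm{VaR}^\tau,E)$ has a density $\chi\le1/\pi$ with respect to the law of $(R,E)$.

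We fix $\underline p=\varphi(|z_\tau|+\tau)$, where $\varphi$ and $z_\tau$ are the standard normal density and $\tau$-quantile. The last condition is the one CBKW give as sufficient for their Assumption D.1, with its constant made explicit. Write $\mathcal P(\pi)$ for this set of laws.

**Theorem 2 (Exact Convergence Rates).** *Suppose $p\ge2$, $p\tau<1$, $d_h\ge p+1$ and $d_e\ge T^2$. Let $\pi\to0$ and $\pi T\to\infty$, and put $a_T=\min\{1,(\pi^2T)^{-1/4}\}$.*

*(i) Any minimizer of $\mathcal L$ over $\mathcal F(1)$ has CoVaR error $O_p(a_T)$, uniformly over $\mathcal P(\pi)$.*

*(ii) There are laws in $\mathcal P(\pi)$ satisfying Assumption 1 under which every path estimator obeys*
$$\mathbb P\big(\widehat{\mathrm{CoVaR}}-\mathrm{CoVaR}\ge c\,a_T\big)\to1.$$

*(iii) Any minimizer over $\mathcal F(1)$ of the loss weighted by $\chi(R_t,E_t)$ has CoVaR error $O_p((\pi T)^{-1/4})$, uniformly over $\mathcal P(\pi)$. For large $T$, every estimator, even one that knows $\chi$, has error at least $c(\pi T)^{-1/4}$ with probability at least $1/4$ under some law in $\mathcal P(\pi)$.*

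*Proof.* See Appendix B.

Part (i) includes the path estimator with $\hat B=\min\{1,B_{\rm int}\}$. Hence some path estimator is uniformly consistent if and only if $\pi T/\sqrt T\to\infty$, whereas weighting needs only $\pi T\to\infty$. The error in (ii) understates the risk. The condition $p\tau<1$ holds for the seven peers and the 5% level used by CBKW.

## 5 A Contagion Example

Fix $v\in\mathbb R^p$ with $\|v\|\le1$ and a scale $\beta\in(0,1]$. Let $s_0=\mathbf 1$ and $s_j=\mathbf 1-2p\,\iota_j$ for $1\le j\le p$. Set $R=v+\beta S$, where
$$\mathbb P(S=0)=\pi,\qquad \mathbb P(S=s_j)=\tau-\pi\quad(1\le j\le p),$$
and $S=s_0$ otherwise. On any day, either no peer is distressed, or one peer has a large loss, or all peers are at their VaR. Indeed, $\mathrm{VaR}^\tau=v$ and $\mathrm{VaR}^{0.5}=v+\beta s_0$.

Generate news and noise as in Assumption 1, with
$$f^*(r)=-c_0\Big(\beta-\sum_{j=1}^p(r_j-v_j)_+\Big)_+ .$$
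The constant $c_0\in(0,1]$ is fixed in Appendix B so that $f^*\in\mathcal F(1)$. This function is nondecreasing in every peer's return. Contagion occurs only under joint distress, and $\mathrm{CoVaR}=\Delta\mathrm{CoVaR}=-c_0\beta$.

**Corollary 1 (Text Erases the Spillover).** *Take $\beta=1$ under the conditions of Theorem 2.*

*(a) If $\pi T=o(\sqrt T)$, every path estimator has $\widehat{\Delta\mathrm{CoVaR}}\to0$ in probability. For $\hat B=B_{\rm int}$, this holds whenever $\pi T=o(T^{2/3})$.*

*(b) Suppose $\pi T/\log T\to\infty$, and replace all news by zero. Then, for any $B\ge1$, a minimizer over $\mathcal F(B)$ estimates CoVaR and $\Delta$CoVaR with error $O_p(\sqrt{\log T/(\pi T)})$.*

*Proof.* See Appendix B.

The average quantile loss gives little warning of this failure. At $B=1$, the expected out-of-sample loss of the text-based fit exceeds that of $f^*$ by only $O(T^{-1/2})$; see (B.2).

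## 6 Conclusion

For the norm-bounded class studied here, high-dimensional news lowers the worst-case effective sample size of the unweighted estimator from $\pi T$ to $\pi^2T$. No choice of radius on the regularization path recovers this loss, while weighting toward the distress scenario does.

These results do not contradict CBKW, who hold $\pi$ fixed, and they do not show that the empirical findings of that paper are spurious. Our lower bound concerns exact minimizers and embeddings of dimension at least $T^2$ without positional encodings. Their application uses early stopping, positional encodings and 64 embedding coordinates. The corresponding threshold in that setting remains open.

## Appendix A: Proof of Theorem 1

For $\gamma>0$, put $s=\min\{\gamma,1\}$, $I_\gamma=[-(1-\tau)\gamma,\tau\gamma]$, and
$$\Phi_\gamma(y)=\min_u\{\gamma\rho_\tau(y-u)+u^2/2\}.$$
The minimizer $\psi_\gamma(y)$ is the projection of $y$ onto $I_\gamma$, and $\Phi_\gamma'=\psi_\gamma$. By strong convexity,
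$$\gamma\rho_\tau(y-u)+\tfrac12u^2\ge\Phi_\gamma(y)+\tfrac12(u-\psi_\gamma(y))^2.\tag{A.1}$$
Write $[x]$ for the projection of $x$ onto $[-1,1]$. We use three lemmas, proved in Appendices C and D.

**Lemma A.1 (Smoothed Loss).** *Under the assumptions of Theorem 1, there is a unique $q_\gamma\in[0,\frac12-\tau]$ with $\mathbb E\psi_\gamma(U-q_\gamma)=0$. It is continuous in $\gamma$ and tends to $0$ as $\gamma\downarrow0$. With probability tending to one, the following holds for all $\gamma>0$ and $g\in\mathcal G$, with $x_t=g(R_t)-f^*(R_t)$:*
$$\sum_t\{\Phi_\gamma(U_t-q_\gamma-x_t)-\Phi_\gamma(U_t-q_\gamma)\}\ge cs\sum_t[x_t]^2-Csk\log T.$$
*On the same event, if all $|x_t|\le1$, the left side is at most $Cs(\sum_tx_t^2+k\log T)$.*

**Lemma A.2 (Averaging).** *For $f\in\mathcal F(B)$, let $\bar f(z)$, $z=(r,e)$, be its output when all articles equal $e$.*

*(a) With $m=L+D-1$, one can write*
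$$\bar f(z)=W_{m+1}\sigma\big(W_m\cdots\sigma(W_1Vz+b_1)\cdots+b_m\big)+b_{m+1},\qquad\|W_l\|_F\le1,\tag{A.2}$$
*where $V=(V_r,V_e)$ satisfies $\|V\|_F\le B^K$.*

*(b) If the Gram matrix $G$ of the $nT$ training articles has $\|G\|\le2$, then*
$$\sum_t|f(R_t,E_t)-\bar f(R_t,\bar e_t)|\le CB^K.$$
*For $E'$ as in Assumption 1, $\mathbb E\sup_r|f(r,E')-f(r,0)|\le nB^K/\sqrt{d_e}$.*

*(c) The class $\mathcal F(B)$ contains $q+\langle\theta,\bar e\rangle$ whenever $|q|\le1$ and $\|\theta\|=B^K$.*

**Lemma A.3 (Rigidity).** *Let $\bar f$ have the form (A.2), with any widths and biases, and put $g(r)=\bar f(r,0)$. For finitely many points $z_t=(r_t,\bar e_t)$, set*
$$u_t=\bar f(z_t)-g(r_t),\qquad \nu_t=\|V_e\bar e_t\|.$$
*Then $|u_t|\le\nu_t$. Suppose that all $u_t\ne0$, that convex weights $\lambda_t$ satisfy $\sum\lambda_tu_t=0$, and that $r=\sum\lambda_tr_t$ satisfies $\|r_t-r\|\le\omega$ for all $t$. Then, with $\kappa^2=\max_t(\nu_t^2-u_t^2)$,*
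$$\Big|g(r)-\sum_t\lambda_tg(r_t)\Big|\le m\,\omega\|V_r\|\frac{\kappa^2}{\min_tu_t^2}+C\kappa.$$

**Proof of Theorem 1.** We work on the event of Lemma A.1, intersected with the three events below. Each has probability tending to one, and none depends on the estimator.

- $\|G-I\|\le\eta:=C/\sqrt T$. This follows from the bound $\|G-I\|\le C\sqrt{nT/d_e}$, valid with probability at least $1-2e^{-cT}$ for independent spherical vectors (Vershynin, 2012, Theorem 5.58).
- $\sum_tf^*(R_t)^2\le C\mathcal E$, by Bernstein's inequality.
- For each $j$, both of the following sets have at least $cT$ elements:
$$\mathcal I_j^+=\{t:R_t\in\mathcal A_j,\ U_t\ge(1-\tau)/2\},\qquad \mathcal I_j^-=\{t:R_t\in\mathcal A_j,\ U_t\le-\tau/2\}.$$

**Step 1: A linear competitor.** Let $X$ have columns $\sqrt n\,\bar e_t$. The matrix $X^\top X$ is a compression of $G$, so $\|X^\top X-I\|\le\eta$. Define
$$u_t^*=\psi_\gamma(Y_t-q_\gamma),\qquad \theta_\gamma=\sqrt n\,X(X^\top X)^{-1}u^*,\qquad f_\gamma=q_\gamma+\langle\theta_\gamma,\bar e\rangle.$$
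The fitted values of $f_\gamma$ are $q_\gamma+u_t^*$. Since $|Y_t-q_\gamma|\le2$, we have $|u_t^*|\le2s$ and
$$\|\theta_\gamma\|^2\le n\|u^*\|^2/(1-\eta)\le Cs^2T.\tag{A.3}$$

The norm $\|\theta_\gamma\|$ is continuous in $\gamma$ and tends to zero as $\gamma\downarrow0$. At $\gamma=2/\tau$ the function $f_\gamma$ interpolates, so $\|\theta_\gamma\|\ge B_{\rm int}^K$ there, by Lemma A.2(c). If $\hat B<B_{\rm int}$, choose $\gamma\in(0,2/\tau]$ with $\|\theta_\gamma\|=\hat B^K$. If $\hat B=B_{\rm int}$, choose $\gamma=2/\tau$, so that $s=1$. In both cases,
$$\mathcal L(\hat f)\le\mathcal L(f_\gamma),\qquad \hat B^K\le\|\theta_\gamma\|,\qquad\gamma\le2s/\tau.\tag{A.4}$$
Put $q=q_\gamma$.

**Step 2: The unused norm is small.** Apply Lemma A.2 to $\hat f$, and define $g,u_t,\nu_t$ at the training points as in Lemma A.3. By (A.3) and (A.4),
$$\frac{\|V_r\|_F^2}n+\sum_t\nu_t^2\le\frac{1+\eta}n\|V\|_F^2\le\|u^*\|^2+Cs^2\sqrt T.$$
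Lemma A.2(b) also gives
$$\gamma\sum_t\rho_\tau(Y_t-g(R_t)-u_t)\le\gamma\sum_t\rho_\tau(Y_t-q-u_t^*)+Cs^2\sqrt T.$$
Add half of the first inequality to the second and use (A.1). With $\psi_t=\psi_\gamma(Y_t-g(R_t))$, we obtain
$$\sum_t\{\Phi_\gamma(Y_t-g(R_t))-\Phi_\gamma(Y_t-q)\}+\frac{\|V_r\|_F^2}{2n}+\frac12\sum_t\{\nu_t^2-u_t^2+(u_t-\psi_t)^2\}\le Cs^2\sqrt T.$$
Apply the lower bound of Lemma A.1 to $g-q$, and its upper bound to the zero function. Writing $x_t=g(R_t)-q-f^*(R_t)$ and $\mathcal E'=\mathcal E+s\sqrt T=o(T)$, we find
$$\|V_r\|_F^2+\sum_t\big\{s[x_t]^2+(\nu_t^2-u_t^2)+(u_t-\psi_t)^2\big\}\le Cs\mathcal E'.\tag{A.5}$$
Every term on the left is nonnegative.

**Step 3: The fit is flat.** From each set $\mathcal I_j^\pm$, select a day whose summand in (A.5) is at most $Cs\mathcal E'/T$. On the selected days $f^*(R_t)=0$. For large $T$, these days therefore satisfy
$$|g(R_t)-q|\le C\sqrt{\mathcal E'/T}\le\tau/4,\qquad \nu_t^2-u_t^2+(u_t-\psi_t)^2\le Cs\mathcal E'/T.\tag{A.6}$$
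Fix $r\in\mathcal S$. Since $g$ is $\|V_r\|$-Lipschitz,
$$|g(r)-q|\le C\omega\sqrt{s\mathcal E'}+C\sqrt{\mathcal E'/T}.\tag{A.7}$$

On the day selected from $\mathcal I_j^\pm$, we have $\pm(U_t-q)\ge\tau/2$, and hence $\pm\psi_t\ge\tau s/4$. Suppose $s\ge C_1\mathcal E'/T$ for a sufficiently large constant $C_1$. Then (A.6) gives $\pm u_t\ge\tau s/8$.

The point $r$ is a convex combination of the returns on the selected positive days, and also of those on the selected negative days. A suitable mixture of these two combinations has $\sum\lambda_tu_t=0$. Lemma A.3, (A.5) and (A.6) now yield
$$|g(r)-q|\le C\omega\frac{\mathcal E'^{\,3/2}}{T\sqrt s}+C\sqrt{\mathcal E'/T}.\tag{A.8}$$
If $s<C_1\mathcal E'/T$, then (A.8) follows from (A.7). So both bounds always hold.

If $s\sqrt T\le\mathcal E$, the smaller of their first terms is at most the geometric mean, which is at most $C\omega\mathcal E/\sqrt T$. If $s\sqrt T>\mathcal E$, the first term of (A.8) is at most $CT^{-1/4}$. When $s=1$, that term is at most $C(\omega\mathcal E^{3/2}/T+T^{-1/4})$. In every case, $\sqrt{\mathcal E'/T}\le\sqrt{\mathcal E/T}+T^{-1/4}$.

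Finally, $\hat B^K\le C\sqrt T$ and $E'$ is independent of $\hat f$. By Lemma A.2(b) and Markov's inequality, $\sup_r|\hat f(r,E')-g(r)|\le T^{-1/4}$ with probability tending to one. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Realizability.** There is a constant $c_0\in(0,1]$ such that $\mathcal F(1)$ contains
$$f_{\beta,\theta}(r,E)=-c_0\Big(\beta+\langle\theta,\bar e\rangle-\sum_j(r_j-v_j)_+\Big)_+,\qquad\beta\in[0,1],\ \|\theta\|\le1.\tag{B.1}$$
To see this, set all $A_h=0$, and let the first value matrix output $(r,\langle\theta,\bar e\rangle)$. Use $p+1$ feed-forward units to compute $(r_j-v_j)_+$ and $\langle\theta,\bar e\rangle+1$. Form the expression inside the outer parentheses, plus a constant that makes it nonnegative. Pass this scalar to the last hidden unit, which subtracts the constant before its ReLU. A negative output weight and a constant rescaling of each layer give (B.1) within the norm bounds.

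**Proof of Theorem 2(ii).** The example of Section 5 lies in $\mathcal P(\pi)$, with $\chi=\mathbf 1\{R=v\}/\pi$. For large $T$, Assumption 2 holds with $\mathcal A_j=\{v+\beta s_j\}$ and $c_*=\min\{\tau/2,1-p\tau\}$. Indeed, the positive coordinates of each $s_j$ sum to at least $p-1\ge1$, so $f^*$ vanishes on these sets.

Since $\frac12s_0+\frac1{2p}\sum_{j\ge1}s_j=0$, the simplex $\mathcal S$ contains both $\mathrm{VaR}^\tau$ and $\mathrm{VaR}^{0.5}$. Moreover,
$$\omega\le C\beta,\qquad \mathcal E\le\pi T\beta^2+(p+2)\log T.$$
Choose $\beta=\min\{1,\delta(\pi^2T)^{-1/4}\}$ with $\delta\in(0,1)$ fixed. Then $\pi\sqrt T\beta^2\le\delta^2$. Because $\pi\to0$, both $\sqrt{\mathcal E/T}$ and $T^{-1/4}$ are $o(\beta)$.

The bound in Theorem 1 is thus at most $\beta(C\delta^2+o(1))$. For small $\delta$, this is eventually below $c_0\beta/2$. Since $q\ge0$, the estimate is at least $-c_0\beta/2$ with probability tending to one, while the truth is $-c_0\beta$. As $\beta\ge\delta a_T$, the claim follows. ∎

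**Proof of the upper bounds in (i) and (iii).** Let $\hat f$ minimize over $\mathcal F(1)$ the loss with weight $\mu(R,E)$, where $\mu=1$ or $\mu=\chi$. By Lemma D.1, the class is uniformly bounded.

Let $F$ be the conditional distribution function of $Y-f^*$. The conditional excess loss of $f$ is $\int_0^{f-f^*}(F(y)-\tau)\,dy$, which is at least $c(f-f^*)^2$ by Assumption 3 and boundedness. The weighted excess risk of $\hat f$ is at most the largest deviation over $\mathcal F(1)$ between empirical and population weighted excess losses. Symmetrization, contraction and Lemma D.1 give
$$c\,\mathbb E[\mu(\hat f-f^*)^2]\le\mathbb E\big[\mu\{\rho_\tau(Y-\hat f)-\rho_\tau(Y-f^*)\}\big]\le C\sqrt{\mathbb E\mu^2/T},\tag{B.2}$$
where the expectations cover the sample and an independent day.

The mean squared CoVaR error equals $\mathbb E[\chi(\hat f-f^*)^2]$. For $\mu=1$ it is at most $C/(\pi\sqrt T)$, and it is also at most $C$. For $\mu=\chi$ it is at most $C/\sqrt{\pi T}$, because $\mathbb E\chi^2\le1/\pi$. Markov's inequality finishes the proof. ∎

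**Proof of the lower bound in (iii).** Use the returns of Section 5 with $\beta=1$, and put $N=\lceil\sqrt{\pi T}\rceil$. Let all articles on a day equal $\iota_J$, where $J$ is uniform on $\{1,\dots,N\}$ and independent of $R$. Let $Y=f_{0,\theta}(R,E)+U$, with independent noise $U\sim\mathcal N(-z_\tau,1)$ and $\theta\in\{0,N^{-1/2}\}^N$, padded with zeros. These laws lie in $\mathcal P(\pi)$ and share the same $\chi$.

The quantile function is $-c_0\theta_J$ when $R=v$, and zero on the other days. Changing one coordinate of $\theta$ changes the sample law by Kullback–Leibler divergence $c_0^2\pi T/(2N^2)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Put the uniform prior on $\theta$. Condition on the new day's index $J'$ and on all coordinates other than $\theta_{J'}$. The two-point testing bound shows that any estimator errs by at least $c_0/(2\sqrt N)$ with probability at least $1/4$. Averaging, the same holds for some fixed $\theta$. ∎

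**Proof of Corollary 1.** Part (a) follows from Theorem 1, because both VaR vectors lie in $\mathcal S$ and $\mathcal E\le\pi T+(p+2)\log T$.

For (b), divide the lower bound of Lemma A.1 by $\gamma$ and let $\gamma\downarrow0$. Then $\Phi_\gamma/\gamma\to\rho_\tau$ uniformly and $q_\gamma\to0$. The return-only minimizer $\hat g$ has loss no larger than that of $f^*$, so
$$\sum_t[\hat g(R_t)-f^*(R_t)]^2\le C\log T,$$
where the brackets again denote truncation. With probability tending to one, each of the two VaR vectors occurs at least $\pi T/2$ times. The truncation is then eventually inactive at both, and the rate follows. ∎

## Appendix C: Error Bounds for the Smoothed Quantile Loss

**Proof of Lemma A.1.** For every $a$, we have $\mathbb P(U-a\in I_\gamma)\le s$. If $a\in[-\tau,1-\tau]$, this probability is also at least $\min\{\tau\gamma,1/2\}\ge\tau s$. Hence $a\mapsto\mathbb E\psi_\gamma(U-a)$ is strictly decreasing on that interval. At $a=0$ it equals
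$$\gamma\int_0^1\Big\{\big(\tau(1-\tau)-\tau^2\gamma y\big)_+-\big(\tau(1-\tau)-(1-\tau)^2\gamma y\big)_+\Big\}\,dy\ge0.$$
At $a=\frac12-\tau$ it is nonpositive, because $U-a$ is symmetric and $\psi_\gamma(y)+\psi_\gamma(-y)\le0$. This gives existence and uniqueness of $q_\gamma$. Joint continuity in $(a,\gamma)$ gives its continuity. Direct integration shows that $q_\gamma=(\frac12-\tau)\gamma$ for $\gamma\le2\tau$.

Put $\phi_t(x)=\Phi_\gamma(U_t-q_\gamma-x)-\Phi_\gamma(U_t-q_\gamma)$. This function is convex and is minimized at $U_t-q_\gamma\in[-1,1]$. Thus $\phi_t(x)\ge\phi_t([x])$, and it suffices to treat truncated vectors.

The mean $\mathbb E\phi_t$ and its derivative vanish at zero. Its second derivative is at most $s$ everywhere and at least $\tau s$ on $[-\tau,\tau]$. By convexity,
$$\tau^2sx^2/2\le\mathbb E\phi_t(x)\le sx^2/2\qquad(|x|\le1).\tag{C.1}$$

Define
$$Z_t(a,x)=\int_a^{a+x}\big(\mathbf 1\{U_t<y\}-\mathbb P(U<y)\big)\,dy.$$
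Since $\psi_\gamma(u)=\tau\gamma-\int_{I_\gamma}\mathbf 1\{u<y\}\,dy$, we have
$$\phi_t(x)-\mathbb E\phi_t(x)=\int_{I_\gamma}Z_t(q_\gamma+y,x)\,dy.\tag{C.2}$$
The variable $Z_t(a,x)$ is centered, bounded by $|x|$, and 2-Lipschitz in each argument. For $|x|\le1$, it vanishes when $|a|\ge2$.

Condition on the returns. The truncated vectors $([x_t])_{t\le T}$ come from a class of pseudo-dimension at most $k$. They therefore have a sup-norm $1/T$-net of size at most $(2eT^2/k)^k$ (Anthony and Bartlett, 1999, Theorem 12.2). Apply Hoeffding's inequality on this net and on a $1/T$-grid for $a\in[-2,2]$. A union bound and the Lipschitz property show that, with probability tending to one, all truncated vectors $x$ satisfy
$$\sup_a\Big|\sum_tZ_t(a,x_t)\Big|\le C\sqrt{k\log T}\,(\|x\|+1).$$
This event does not depend on $\gamma$. The integrand in (C.2) is supported on a common interval of length at most $4s$. Summing (C.2), using (C.1) and applying Young's inequality proves both bounds. ∎

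## Appendix D: Properties of the Network Class

**Proof of Lemma A.2.** (a) On identical columns, attention is multiplication by $\sum_hV_h$, and the readout is multiplication by $\sum_jw_j$. There are thus $K$ linear factors, each of Frobenius norm at most $B$. Divide all but the first by $B$, multiply the first by $B^{K-1}$, and rescale the biases using the homogeneity of $\sigma$. Keep the first factor as $V$, and merge the other consecutive linear factors.

(b) Consider the first attention sublayer. Let $A_h^e$ denote the news rows of $A_h$, and $V_h^e$ the news columns of $V_h$. The return part of the key contributes the same amount to each logit in a softmax, so it cancels. On day $t$, the remaining logits are bounded in absolute value by
$$\alpha_t=(2p+2)\max_{h,i}\|(A_h^e)^\top e_{t,i}\|.$$
Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Each output column therefore lies within
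$$2\alpha_t\sum_h\max_i\|V_h^ee_{t,i}\|$$
of $\sum_hV_h(R_t,\bar e_t)$. For any matrix $M$, we have $\sum_{t,i}\|Me_{t,i}\|^2\le2\|M\|_F^2$. By Cauchy–Schwarz, these distances sum over $t$ to at most $CB$.

Attention forms convex combinations, and the columns in the computation of $\bar f$ are identical. Each later factor therefore multiplies the largest distance from that common column by at most $B$. This proves the first bound.

For new articles, the first attention output is within $\sum_{h,i}\|V_h^ee_i'\|$ of its value at zero news, uniformly in $r$. This quantity has expectation at most $nB/\sqrt{d_e}$, and it propagates in the same way.

(c) Set all $A_h=0$. Give one value matrix of the first block the single nonzero row $(0,B\theta^\top/\|\theta\|)$. Give each later factor a single entry $B$, so that these entries form a chain. A bias $B^2$ at the first ReLU keeps the chain nonnegative, and a final bias $q-B^K$ produces the required function. ∎

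**Proof of Lemma A.3.** Let $P_l(z)$ be the vector of pre-activations in layer $l$, so that $P_{m+1}=\bar f$. Every layer is a 1-Lipschitz function of $Vz$, which gives $|u_t|\le\nu_t$. Let $a_{li}$ be the norm of row $i$ of $W_l$, and $c_{li}$ the norm of column $i$ of $W_{l+1}$. By Cauchy–Schwarz, $\sum_ia_{li}c_{li}\le1$.

**Step 1: Inactive units reduce transmission.** Let $Q_{lit}\in[0,1]$ be the difference quotient of $\sigma$ between $P_{li}(r_t,0)$ and $P_{li}(z_t)$. If these two numbers coincide, put $Q_{lit}=\mathbf 1\{P_{li}(z_t)\ge0\}$. Write $Q_{lt}$ for the diagonal matrix with these entries, and put $\zeta_t=V_e\bar e_t$. Then
$$u_t=J_t\zeta_t,\qquad J_t=W_{m+1}Q_{mt}W_m\cdots Q_{1t}W_1.$$
Define $\delta_{lt}=\sum_i(1-Q_{lit})a_{li}c_{li}$. Expanding into rank-one matrices gives
$$\|W_{l+1}Q_{lt}W_l\|\le1-\delta_{lt},\qquad\|W_{l+1}(I-Q_{lt})W_l\|\le\delta_{lt}.$$
The first inequality implies
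$$\delta_{lt}\le\delta_t:=1-|u_t|/\nu_t.\tag{D.1}$$
The second implies, by telescoping, that $\|J_t-J\|\le m\delta_t$, where $J=W_{m+1}\cdots W_1$. Since $\|J\|\le1$,
$$\|\zeta_t-u_tJ^\top\|^2\le\nu_t^2-u_t^2+2m|u_t|\delta_t\nu_t\le(1+m)\kappa^2.$$
As $\sum\lambda_tu_t=0$, the vector $\bar\zeta=\sum\lambda_t\zeta_t$ satisfies
$$\|\bar\zeta\|\le\sqrt{1+m}\,\kappa.\tag{D.2}$$

**Step 2: Only inactive units create curvature.** Put
$$\bar z=\sum_t\lambda_tz_t,\qquad M_t=\max\{\nu_t,\|V(z_t-\bar z)\|\},\qquad \Gamma_l=\sum_t\lambda_tP_l(z_t)-P_l(\bar z).$$
Then $\Gamma_1=0$. Fix a unit $(l,i)$, and write $y_t=P_{li}(z_t)$, $y_t^0=P_{li}(r_t,0)$ and $\bar y=P_{li}(\bar z)$. We claim that
$$\epsilon_t:=\min\{(-y_t)_+,\,|y_t-\bar y|\}\le a_{li}(1-Q_{lit})M_t.\tag{D.3}$$
There are three cases.

- If $y_t\ge0$, then $\epsilon_t=0$.
- If $y_t<0$ and $y_t^0\le0$, then $Q_{lit}=0$ and $|y_t-\bar y|\le a_{li}M_t$.
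- If $y_t<0<y_t^0$, then $-y_t=(1-Q_{lit})(y_t^0-y_t)\le(1-Q_{lit})a_{li}\nu_t$.

Now let $\Xi_{li}=\sum_t\lambda_t\sigma(y_t)-\sigma(\bar y)$. If $\bar y\ge0$, then $\epsilon_t=(-y_t)_+$, so $\Xi_{li}=\Gamma_{li}+\sum\lambda_t\epsilon_t$. If $\bar y<0$, then $\sigma(y_t)\le y_t-\bar y+\epsilon_t$ for every $t$, so $0\le\Xi_{li}\le\Gamma_{li}+\sum\lambda_t\epsilon_t$.

In either case, (D.3) lets us write $\Xi_{li}$ as a sum of two terms. One is bounded in absolute value by $|\Gamma_{li}|$, and the other by $a_{li}\sum_t\lambda_t(1-Q_{lit})M_t$. In $\Gamma_{l+1}=W_{l+1}\Xi_l$, bound the first part by the operator norm and the second by the column norms. This gives
$$\|\Gamma_{l+1}\|\le\|\Gamma_l\|+\sum_t\lambda_t\delta_{lt}M_t.$$
By (D.1), $|\Gamma_{m+1}|\le m\max_t\delta_tM_t$.

**Step 3: Conclusion.** We have $\sum\lambda_t\bar f(z_t)=\sum\lambda_tg(r_t)$ and $|\bar f(\bar z)-g(r)|\le\|\bar\zeta\|$. The quantity to be bounded is therefore at most $\|\bar\zeta\|+m\max_t\delta_tM_t$. Moreover,
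$$M_t\le\nu_t+\omega\|V_r\|+\|\bar\zeta\|,\qquad\delta_t\nu_t\le\kappa,\qquad\delta_t\le\min\{1,\kappa^2/u_t^2\}.$$
Together with (D.2), these inequalities prove the lemma. ∎

**Lemma D.1 (Complexity).** *The class $\mathcal F(1)$ is uniformly bounded by $C$. For any fixed inputs, real weights $\mu_t$ and independent Rademacher signs $\xi_t$,*
$$\mathbb E\sup_{f\in\mathcal F(1)}\Big|\sum_t\xi_t\mu_tf(R_t,E_t)\Big|\le C\|\mu\|.$$

*Proof.* Call a scalar function class *tame* if it has these two properties. Bounded constants are tame. By Cauchy–Schwarz, so are the functionals $\langle a,z_j\rangle$ with $\|a\|\le1$.

Tameness is preserved by fixed finite sums and unions, and by absolutely convex hulls. It is preserved by composition with a Lipschitz function, by the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). That inequality states that coordinatewise 1-Lipschitz maps vanishing at zero at most double the expected supremum. Tameness is also preserved by products, since $4xy=(x+y)^2-(x-y)^2$.

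Suppose that the linear functionals of norm at most one of the current columns $z_j$ are tame. A logit equals $\sum_a\langle\iota_a,z_i\rangle\langle A_{a\cdot},z_j\rangle$ with $\sum_a\|A_{a\cdot}\|\le B_A$, so the logits are tame. The attention weights are then tame, since their denominators are bounded away from zero. Hence the linear functionals of the attention output are tame.

Affine maps within the norm bounds preserve this property. For a ReLU layer, normalize unit $i$ by $\|W_{i\cdot}\|+|b_i|$. These factors have bounded sum. A linear functional of the layer thus lies in a bounded multiple of the absolutely convex hull of a tame class. The readout is another absolutely convex combination. Induction through the network finishes the proof, and no constant depends on $d_e$ or the widths. ∎

**Remark D.1.** The proof of Theorem 1 uses the norm constraints only through Lemma A.2. Suppose the MLP is dense, and its entries, instead of its $(2,1)$-norms, are bounded by $B$. The product of its first matrix with the last feed-forward matrix then has Frobenius norm at most $\sqrt{d_m}B^2$. Its middle matrices have Frobenius norm at most $d_mB$, and its last at most $\sqrt{d_m}B$. Setting every MLP entry to $B$ attains all these bounds. Lemma A.2, and hence Theorem 1, therefore holds with $B^K$ and the bias bound both multiplied by $d_m^{D-1}$.
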